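# The Existence of Definite Finite Tell-Tales Is Undecidable for Erasing Pattern Languages over Three Letters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference machine can stop with a guess that is certainly correct only when finitely many positive and negative examples single out the target within its class. Such examples form a pair of definite finite tell-tales. Mukouchi showed that every nonerasing pattern language has a pair, and that it can be computed from the pattern. Among erasing pattern languages only some have one. Bayeh, Gao and Zilles asked whether these can be recognized, and gave an algorithm for all alphabet sizes other than two and three. In this paper, we prove that the problem is undecidable over an alphabet of three letters. Over this alphabet, even when a pair exists, the length of the examples it needs has no computable bound in the length of the pattern.

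## 1. Introduction

Under Gold's identification in the limit[5], an inference machine need never know that its guess is correct. Mukouchi[10] studied machines that output one correct guess and stop. He proved that an indexed family can be inferred in this way from complete data if and only if a *pair of definite finite tell-tales* can be computed for each of its members. His main example is the class of Angluin's nonerasing pattern languages[1]. There the words no longer than the pattern, labelled by membership, always form a pair.

The situation changes when variables may be erased, as in Shinohara[11]. The whole class is no longer definitely inferable, and the natural question is which targets admit a definite answer. Bayeh, Gao and Zilles[2] posed this as the *finite distinguishability problem*: given a pattern, decide whether its language has a pair of definite finite tell-tales among all erasing pattern languages. In the terms of Goldman and Kearns[6], it asks for a finite teaching set. They proved decidability for alphabet sizes other than two and three, and obtained partial results for these two sizes. Gao[4] continued the study for patterns of bounded variable frequency.

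In this paper, we settle the case of three letters: the problem is undecidable. Thus one additional letter turns an undecidable problem into one with a simple answer. We do not treat the case of two letters.

Jiang, Salomaa, Salomaa and Yu[7] and Freydenberger and Reidenbach[3] proved that inclusion of pattern languages is undecidable. We borrow their idea of a pattern that recognizes faulty computations. Their reductions compare two patterns, both chosen by the reduction. Here we choose only one pattern and must control *every* pattern that agrees with it on short words. Our main tool for this is an alignment lemma. It shows that finitely many examples can force the variables of an unknown pattern to be interleaved in a prescribed way.

Section 2 gives the definitions and the main theorem. Sections 3 and 4 construct a pattern from a computation. Section 5 shows that no pair exists if the computation runs forever. Sections 6 and 7 show that a pair exists if it halts.

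## 2. Preliminaries

A *pattern* over an alphabet $\Sigma$ is a nonempty string of letters of $\Sigma$ and variables. Its *erasing pattern language* $L(\pi)$ consists of all words obtained by substituting words of $\Sigma^*$ for the variables. The *constant part* of $\pi$ is obtained by erasing all variables. It is the unique shortest word of $L(\pi)$.

**Definition 2.1.** (Mukouchi[10]) *Finite sets $T\subseteq L(\pi)$ and $F\subseteq\Sigma^*-L(\pi)$ form a pair of definite finite tell-tales of $L(\pi)$ iff $L(\tau)=L(\pi)$ for every pattern $\tau$ with $T\subseteq L(\tau)$ and $F\cap L(\tau)=\emptyset$.*

A pair exists exactly when some machine stops on the complete presentations of $L(\pi)$ and never errs on any erasing pattern language. Indeed, a machine can wait for the pair. Conversely, the data on which such a machine stops begin a presentation of every language consistent with them, so they form a pair.

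We call $\tau$ *$\ell$-close* to $\pi$ iff their languages contain the same words of length at most $\ell$. Then $L(\pi)$ has a pair whose words have length at most $\ell$ iff every $\ell$-close pattern generates $L(\pi)$.

**Theorem 2.1.** (Bayeh, Gao and Zilles[2]) *If $|\Sigma|\notin\{2,3\}$, it is decidable whether $L(\pi)$ has a pair of definite finite tell-tales. If $|\Sigma|\ge4$, the languages with a pair are those of the patterns $x_0a_1x_1\cdots a_nx_n$ with letters $a_i$ and distinct variables $x_i$.*

Our main theorem is the following.

**Theorem 2.2.** *Let $|\Sigma|=3$.*

*(1) It is undecidable whether $L(\pi)$ has a pair of definite finite tell-tales.*

*(2) There is no total computable function $g$ such that every $L(\pi)$ with a pair has one whose words have length at most $g(|\pi|)$.*

From now on, $\Sigma=\{0,1,2\}$.

## 3. Describing a computation by prefix rules

**Definition 3.1.** *A system consists of a finite alphabet $\Delta$, a subset $\Delta_h$, a letter $q_0$ and a map $\varphi:\Delta^2\to\Delta^2$. It generates the word $q_0q_1q_2\cdots$ by*
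$$q_{2i+1}q_{2i+2}=\varphi(q_i,q_{2i}).$$
*It halts iff some $q_{2i}$ lies in $\Delta_h$. It is proper iff the generated word is cube-free and $q_{2i}\in\Delta_h$ implies $q_{2i+2}\in\Delta_h$.*

Put $C_i=q_i\cdots q_{2i}$.

**Lemma 3.1.** *From a Turing machine and an input we can compute a proper system that halts iff the machine does.*

**Proof:** The machine can be simulated by a deterministic finite control with one queue, which starts with one symbol and in each step removes one symbol and appends at most two (cf. Minsky[9]). Let a letter of $\Delta$ consist of a queue symbol or a blank, a state and a bit. The word $C_i$ represents the queue, and its last letter carries the current state.

The map $\varphi$ performs one step and pads its output with blanks. On a blank or in a halting state, it appends two blanks and keeps the state. On reading the bit $b$ it writes the bits $b,1-b$. The bits then form a shift of the Thue–Morse word, which is cube-free[8]. ∎

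Fix a proper system and put $\Gamma=\Delta\cup\{\#\}$. Let $\nu(j)$ be the exponent of $2$ in $j$. Define $z_0=\#$ and $z_{i+1}=z_iC_iz_i$. These words are prefixes of
$$V=\#C_{\nu(1)}\#C_{\nu(2)}\#C_{\nu(3)}\#\cdots.$$
The $j$-th *block* $C_{\nu(j)}$ has length $\nu(j)+1$. We use the following fact:
$$\nu(j)\neq\nu(j+d)\quad\text{whenever }2^{\nu(d)}\text{ divides }j.\tag{1}$$
By (1), the sequence of blocks contains no square. A cube in $V$ that contains $\#$ would give such a square, and each block is cube-free. Hence $V$ is cube-free.

Given $a_0,a_1,a_2,b_0\in\Delta$, put $b_{2j+1}b_{2j+2}=\varphi(a_j,b_{2j})$ for $j=0,1,2$. Let $W=\#W'\#$. Let each of $W'$ and $Q$ be one of $x$, $xb$, $bx$, $xbx'$, where $b\in\Gamma$ and the two use different variables. Put
$$A_j=a_j\cdots a_2\,Q\,b_0\cdots b_{2j}\quad(0\le j\le3),\qquad
\Theta=WA_{\nu(1)}WA_{\nu(2)}\cdots WA_{\nu(15)}W.$$
The *first half* of $\Theta$ is its prefix ending with the eighth $W$.

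**Definition 3.2.** *A rule is a pair $(p,\gamma)$ such that $\gamma\in\Gamma$, $p\gamma$ is a prefix of one of the patterns $\Theta$, and $p$ includes its first half. A halting rule is a pair $(p,\bot)$ where $p$ is the first half of a $\Theta$ with $b_0\in\Delta_h$. An instance of $p$ is obtained by substituting nonempty words over $\Gamma$.*

There are finitely many rules of both kinds. In each of them every variable occurs between $7$ and $16$ times, and no two variables are adjacent.

**Lemma 3.2.** *(1) Suppose a prefix of $V$ is an instance of $p$. For a rule $(p,\gamma)$, the next letter of $V$ is $\gamma$. For a halting rule, the prefix is $z_{t+3}$ for some $t$ with $q_{2t}\in\Delta_h$.*

*(2) Every prefix of $V$ of length at least $|z_8|=758$ is an instance of $p$ for some rule $(p,\gamma)$. If the system halts, some prefix is an instance of a halting rule.*

**Proof:** (1) Let the value of $W$ contain $j-1$ blocks, and let the value of each $A_i$ consist of $e$ blocks. Put $d=j-1+e$.

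Suppose $e>1$. Comparing the first blocks of $A_0,A_1,A_0$ gives $\nu(j)=t$, $\nu(j+d)=t-1$ and $\nu(j+2d)=t$ for some $t$. The first two equations give $\nu(2d)=t$, so the third contradicts (1). Hence $e=1$.

The first two copies of $W$ give $\nu(i)=\nu(i+d)$ for $1\le i<d$. By (1), $d=2^t$ for some $t$. Thus $W$ has the value $z_t$ and $A_0$ has the value $C_t$, so $b_0=q_{2t}$. By the definition of the $b_i$, the value of $\Theta$ is $z_{t+4}$. Both assertions follow.

(2) For $i\ge5$, the word $z_{i+4}$ is an instance of a $\Theta$ with $W=z_i$ and $Q=q_{i+3}\cdots q_{2i-1}$, and its first half is $z_{i+3}$. By choosing the forms of $W'$ and $Q$, we can make any prescribed position a constant of $\Theta$. If the system halts, then $b_0=q_{2i}\in\Delta_h$ for all large $i$. ∎

## 4. Construction of the pattern

Identify $\Gamma$ with $\{1,\dots,n\}$. Let $R$ be the sum of $|p|+7$ over all rules of both kinds. Put
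$$E=R+n+30,\qquad M=E+200,$$
choose an odd $m>RM+4000$, and put
$$P=44m-1,\quad H=24(P+1),\quad r=H+(P+4)(R+30),\quad B=4m^2(r+1).$$

We describe binary words by the numbers of zeros before their ones. Let
$$\omega_0,\omega_1,\dots\;=\;1,\,0,\,2,\,\underbrace{1,\dots,1}_{R+20},\,\theta,\,E,\,V,$$
where $\theta$ is the prefix of the Thue–Morse word over $\{1,2\}$ for which $E$ gets the index $H+R$. The *correct word* is
$$\Omega=0^{\omega_0}1\,0^{\omega_1}1\cdots=011001\cdots.$$

### 4.1. Slots and generators

The pattern has a *left side*, with $k=r$ and $\mu=m$, and a *right side*, with $k=r-1$ and $\mu=101$. On each side we use vectors $v=(v_0,\dots,v_{k-1})$ of nonnegative integers, whose coordinates are called *slots*. We write $e_a$ for a unit vector and $|v|$ for the *weight* $\sum v_a$. A vector spells the word
$$\langle v\rangle=0^{v_0}1\cdots0^{v_{k-1}}1\quad\text{(left)},\qquad
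\langle v\rangle=1\,0^{v_{k-1}}\cdots1\,0^{v_0}\,11\quad\text{(right)}.$$
These words have $r$ and $r+1$ ones respectively.

On the left side, let $X=\{H,\dots,H+R-1\}$. Give each rule $(p,\gamma)$ of either kind its own slots $s,\dots,s+|p|+1$ in $X$, with $s\equiv H+R\pmod6$. A vector $v$ *fits* the rule iff

- $v_s=E$ and $v_{s+|p|+1}\ne\gamma$, and
- $v_{s+j}$ is the $j$-th symbol of $p$ if this is a letter, and is $0$ if it is a variable.

In the last case $s+j$ is a *variable slot*. The neighbours of a variable slot lie in $X$ and are not variable slots. A vector is *admissible* iff it vanishes on $X$ or fits a rule.

**Definition 4.1.** *The generators are the following vectors. The last three kinds exist on the left side only.*

*(1) The vector $\rho$, which is $e_0+e_1+e_5+e_9+e_{13}$ on the left and $e_0+e_1+e_5+e_9$ on the right.*

*(2) Pumps. Let the class of slot $0$ be $3$, and that of a slot $a>0$ be $a\bmod3$. A plain pump with base $b$ is $we_b$, and there are two types for each class of $b$. A mixed pump with base $b$ is $(w-1)e_b+e_a$ with $a\ne b$. Its type records the classes of $a$ and $b$, and whether $a=b+2$. The weight $w$ is fixed by the type. The 40 types receive the weights $\mu,\mu+2,\dots,\mu+78$, with the two plain types of each class receiving neighbouring, hence coprime, weights.*

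*(3) Fillers. For $j=0,1,2$, these are the sums of $6+2j$ distinct $e_a$ with $a\notin X$ and $a\equiv j\pmod 3$.*

*(4) Rule vectors. For each variable of each rule, this is the sum of the $e_a$ over its variable slots.*

*(5) Large vectors. These are the admissible vectors with entries at most $2m$ and weight in $[P-10,P]$.*

Note that no sum of left pump weights lies in $[P-10,P]$, because $43(m+78)<P-10$ and $44m>P$.

### 4.2. The pattern

Call a vector *bounded* iff its entries are less than $B$. On each side, introduce a variable for each generator $v$, and four variables $b_v,o^0_v,o^2_v,o^5_v$ for each bounded $v$. Let $\alpha_a$ on the left side, and $\alpha'_a$ on the right side, be the product of the powers $x^{v_a}$ over all these variables $x$, where $v$ is the vector of $x$. Put
$$\lambda=\alpha_0y\,\alpha_1y\cdots\alpha_{r-1}y,\qquad
\lambda'=y'\alpha'_{r-2}\cdots y'\alpha'_0\,y'y'.$$
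Let $\beta$ and $\beta'$ be the products of the powers $b_v^M$ on the left and right side.

Call a bounded left vector $v$ *heavy* iff $|v|>P$ and $v\ne(\omega_0,\dots,\omega_{r-1})$. Let $\eta$ be the product, over all heavy $v$, of $\langle v\rangle$ with $0$ and $1$ replaced by new variables $d_v$ and $y_v$.

The variables $y,y',y'',c_0,c_2,c_5$ and all $y_v$ are called *switches*. Let $Y$ be their product. For $i=0,2,5$, let $G_i$ be $t_ic_it_i'$ followed by all variables $o_v^i$. Our pattern is
$$\pi=G_0\;\mathbf 0\;Yu_1^2u_2^3\;\mathbf 2\;G_2\;\mathbf 2\;\eta\,\lambda\,t\,(y'')^{r+3}\beta\;\mathbf 0\;\beta'\,t'\lambda'\;\mathbf 2\;G_5,$$
where the bold symbols are the only constants. It is computable from the system.

The constant part $02202$ divides a pattern into *gaps* $0,\dots,5$. Gaps $0,2,5$ are *outer*, and gaps $3,4$ are *inner*. For $Z\in\{0,1\}^*$, put
$$[Z]=0122\,Z\,2,\qquad \Lambda=\{Z\mid[Z]\in L(\pi)\}.$$
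When $\pi$ matches $[Z]$, gap $1$ produces $1$ and the outer gaps are empty. So exactly one switch is *active*, with value $1$, and the other switches are erased. The active switch is $y$, $y'$, $y''$ or some $y_v$. It follows that $[0]\notin L(\pi)$ and
$$1^i01^j\in\Lambda\iff i\ge r\ \text{ or }\ j\ge r+1.\tag{2}$$

Let $\Lambda^*$ be the set of binary words having $1^r0$ or $01^{r+1}$ as a subsequence. A word $Z\in\Lambda^*$ is a *left word* iff it has a zero after its $r$-th one, and then we write $Z=\langle v\rangle Z'$ with a left vector $v$. Otherwise it is a *right word*, and $Z=Z'\langle v\rangle$ with a right vector $v$. We call $v$ the *window* and $Z'$ the *tail*. The tail always contains a zero.

## 5. Long computations need long examples

**Lemma 5.1.** *The only nonempty $E$-th power in $\Omega$ is $0^E$, and it occurs once. The factor $11$ also occurs once.*

**Proof:** The values $0$ and $E$ occur once among the $\omega_i$, and $E$ is the largest value. An $E$-th power of a word containing $1$ would give an $(E-1)$-th power in the sequence $\omega$. This power would lie in $V$ or in $2,1,\dots,1,\theta$. As $V$ and $\theta$ are cube-free, its exponent would be at most $R+24$, a contradiction. ∎

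**Lemma 5.2.** *If a prefix $Z$ of $\Omega$ with $\ell$ ones belongs to $\Lambda$, then $q_{2t}\in\Delta_h$ for some $t\le\ell$.*

**Proof:** The switch $y'$ needs a word with at least $r+1$ ones that ends in $11$. The switch $y''$ needs the factor $111$. So neither is active.

Suppose $y_v$ is active. The variables $d_{v'}$ before it occur as powers with exponent above $P$, so they are erased. Thus $Z$ begins with $\langle v\rangle$, with each $0$ replaced by some word $u$. Since $\Omega$ begins with $0$, the word $u$ is a nonempty prefix of $\Omega$. The case $u=0$ is excluded because $v$ is heavy. The case $u=01$ produces no factor $00$. A longer $u$ produces $11$ twice.

Hence $y$ is active. By Lemma 5.1, the pumps and the variables $b_v$ are erased. If all large vectors fitting a rule were erased too, slot $H$ would be empty and would give a second factor $11$.

Each large vector fitting a rule contributes an $E$-th power. So exactly one of them is not erased, its value is $0$, and its slot $s$ produces the run $0^E$ of $\Omega$. The following slots of its rule $(p,\gamma)$ receive only its zeros and the values of the variables of $p$. Each such value, followed by $1$, encodes a nonempty word over $\Gamma$. Therefore a prefix of $V$ is an instance of $p$ and is followed by a letter other than $\gamma$.

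By Lemma 3.2, the rule is a halting rule. So $Z$ encodes $z_{t+3}$ for some $t$ with $q_{2t}\in\Delta_h$, and $t\le\ell$. ∎

**Theorem 5.3.** *Let $\ell\ge2$. If $q_{2t}\notin\Delta_h$ for all $t\le\ell$, then some $\ell$-close pattern does not generate $L(\pi)$.*

**Proof:** Let $Z=0^{\omega_0}1\cdots0^{\omega_{\ell-1}}1$. Then $[Z0]\notin L(\pi)$ by Lemma 5.2. Replace $0$ and $1$ in $Z$ by two new variables, and insert the result into gap $3$ of $\pi$. Also insert the second variable once into gap $1$.

The new pattern generates $[Z0]$. Both new variables occur at least $\ell-1$ times, so every word that uses them is longer than $\ell$. ∎

This use of frequent variables is the standard obstruction to finite teaching sets; see [2] and [4].

## 6. What finitely many examples force

Let $\tau$ be $\ell$-close to $\pi$. All words to which we apply closeness in this section have a length bounded in terms of $\pi$ alone. We assume that $\ell$ exceeds this bound. In particular, $\tau$ has the constant part $02202$.

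For each $u\in L(\pi)$ with $|u|\le\ell$, fix a substitution $h_u$ with $h_u(\tau)=u$. Introduce three new variables, the *$0$-, $1$- and $2$-variable of $u$*. In $\tau$, replace each variable $x$ by the product over all $u$ of $h_u(x)$, written in the variables of $u$. Call the result $\hat\tau$.

Then $L(\hat\tau)\subseteq L(\tau)$. Each $u$ is obtained from $\hat\tau$ by giving its variables the values $0,1,2$. Variables not mentioned in a substitution are always erased. We call $Z$ *covered* iff $[Z]\in L(\hat\tau)$.

A variable is *free* iff it occurs exactly once. Inserting a single $1$ into gap $i\ne1$ of $02202$ gives a word of $L(\pi)$. So $\hat\tau$ has a free variable $f_i$ in that gap. Since $[0]\notin L(\pi)$, neither $\tau$ nor $\hat\tau$ has a free variable in gap $1$.

### 6.1. Frames and profiles

**Definition 6.1.** *A left frame is a variable of $\hat\tau$ that occurs once in gap $1$, $r$ times in gap $3$, and nowhere else. A right frame occurs once in gap $1$, $r+1$ times in gap $4$, and nowhere else.*

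By (2), the $1$-variable of $[Z]$ is a left frame if $Z$ has exactly $r$ ones. It is a right frame if $Z$ has exactly $r+1$ ones and ends in $11$.

The occurrences of a frame cut the inner gaps into slots. For a left frame, we number them $0,\dots,k$ from the left. For a right frame, everything after its $r$-th inner occurrence is slot $-1$, and the other slots are numbered $0,\dots,k$ from the right. This agrees with the numbering in $\langle v\rangle$. The words "below" and "above" refer to this order.

The *profile* of a variable occurring only in inner gaps counts its occurrences in each slot. A profile is *concentrated* iff all its units, with at most one exception, lie in three consecutive slots below $k$.

**Lemma 6.1.** *Let $v$ be a profile with respect to a frame. For a left frame, assume $|v|\le P$ and $v_k<M$. For a right frame, assume that $|v|\le4$, or that $v$ is concentrated and $|v|\le179$. Then $v$ is a sum of generators of that side and copies of $e_k$.*

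**Proof:** Give the frame the value $1$ and the variable the value $0$. By closeness, we get a word $[Z]\in L(\pi)$. Consider a match of it by $\pi$.

For a left frame, $Z$ has $r$ ones. If $y$ is active, the variables $b_{v'}$ are erased because $v_k<M$, and the assertion follows. If some $y_{v'}$ is active, all variables of $\eta$ other than the active switch are erased because $|v|\le P$. Then $v$ is a multiple of $e_k$.

For a right frame, $Z$ begins with $0$ and has $r+1$ ones and at most $180<M$ zeros. So all variables $b_{v'}$ and $d_{v'}$ are erased. If $y'$ is active, the assertion follows.

Otherwise $y$ is active, and the one remaining $1$ comes from $t$ or $t'$. Then $Z$ is a left word, and its window is a nonempty sum of left generators of weight less than $m$. Such a generator is $\rho$, a filler or a rule vector. It has weight at least $5$, and it has at least three units outside any three consecutive slots. But if $|v|\le4$, the window has weight at most $4$. If $v$ is concentrated, the window has at most two units outside some three consecutive slots. Both cases are contradictory. ∎

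In particular, $f_3$ and $f_4$ lie in slot $k$ of every frame. Together with the constant $0$ between them, they can produce any tail. Thus, to cover a word with window $v$, it suffices to spell $\langle v\rangle$ with a frame and variables lying below its slot $k$.

### 6.2. Alignment

For a generator $g$, let $\hat y_g$ and $\hat x_g$ be the $1$- and $0$-variable of $[\langle g\rangle0]$ on the left side, or of $[0\langle g\rangle]$ on the right side. Then $\hat x_g$ has the profile $g$ with respect to the frame $\hat y_g$. We need to use many such variables with a single frame.

Call $\hat y_g$ *good* unless $g$ is a plain pump with base $0$. On each side, let $\hat y^*$ be the good frame whose slot $k$ is smallest.

**Lemma 6.2.** (Alignment lemma) *If $g$ is a filler, a rule vector or a pump with base at most $k-2$, then $\hat x_g$ has the profile $g$ with respect to every good frame of its side. With respect to $\hat y^*$, this holds for all pumps.*

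**Proof:** We fix a side and proceed in four steps.

(i) *A concentrated profile with the weight of a pump is a pump of the same type.* Decompose it by Lemma 6.1. The vector $\rho$, the fillers and the rule vectors are not concentrated, and the large vectors are too heavy. At most one $e_k$ occurs. Pump weights are odd and lie in $[\mu,2\mu)$. So the decomposition consists of one pump, whose weight determines its type.

(ii) *The variable $\hat x_\rho$ has the profile $\rho$ with respect to every good frame $\hat y_g$.* As $\rho$ is the unique lightest generator, the only alternative is that $\hat x_\rho$ lies entirely in slot $k$. Then $\hat x_g$ lies below all of $\hat x_\rho$, so it lies in the slots at most $0$ of $\hat y_\rho$. By Lemma 6.1, $|g|$ is a sum of weights of plain pumps with base $0$. Our choice of weights excludes this when $\hat y_g$ is good.

(iii) *There are positions $p_0,\dots,p_{k-1}$ in $\hat\tau$ such that $p_a$ lies in slot $a$ of every good frame.* Step (ii) provides $p_0$ and $p_1$. Suppose $p_0,\dots,p_{b+1}$ are given and $b+2\le k-1$. Let $g$ be the mixed pump $(w-1)e_b+e_{b+2}$.

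Its $w-1$ base occurrences lie below $p_{b+1}$, and above $p_{b-1}$ if $b>0$. So they lie in the slots $b-1,b,b+1$ of every good frame. By (i), the profile is a pump of the same type. These slots have different classes, so the base is $b$, and the remaining occurrence is in slot $b+2$. Take this occurrence as $p_{b+2}$.

(iv) By (iii), an occurrence moves by at most one slot when we pass from one good frame to another.

Let $g$ be a pump with base $b\le k-2$ such that $\hat y_g$ is good. Its new profile is concentrated, so it is a pump of the same type. The classes of the slots force it to be $g$.

For $b=k-1$, the same argument applies to $\hat y^*$, since no occurrence moves into its slot $k$.

Let $g$ be a plain pump with base $0$. With respect to $\hat y_g$, the variable $\hat x_\rho$ has the profile $\rho$ or lies entirely in slot $k$. In both cases $\hat x_g$ lies below $p_1$, and (i) applies again.

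The new profile of a rule vector is supported on $X$ and has weight at most $16$. By Lemma 6.1, it is a sum of rule vectors. A moved occurrence would not be in a variable slot, so nothing moves.

The new profile of a filler has no unit in a variable slot, at most one unit in slots $0,1$, and at most one in slot $k$. So its decomposition consists of fillers and at most one $e_k$. Its weight is $6$, $8$ or $10$, so it is one filler of the same residue modulo $3$. Again nothing moves. ∎

### 6.3. Words that must be covered

**Lemma 6.3.** *A word $Z\in\Lambda^*$ with window $v$ is covered in each of the following cases.*

*(a) $v$ is not bounded.*

*(b) $v$ is bounded, and the word with window $v$ and tail $0$ belongs to $\Lambda$.*

*(c) The tail of $Z$ contains $0^{M+1}$.*

*(d) $Z$ contains $1^{r+3}$.*

**Proof:** (a) Let $v_b\ge B$. Subtract plain pumps until all other entries are at most $2m$. Remove their remaining units by mixed pumps with base $b$. This uses at most $4m^2r$ units of slot $b$. At least $4m^2$ units remain, and this number is a nonnegative combination of the two coprime plain weights. So $v$ is a sum of pumps. By Lemma 6.2, we can spell $\langle v\rangle$ with $\hat y^*$.

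(b) Use the $1$- and $0$-variable of the corresponding word of $L(\pi)$.

(c) We may assume that (a) and (b) fail. Let $Z$ be a left word. The variable $b_v$ shows that $\langle v\rangle0^{M+1}\in\Lambda$. On the other hand,
$$\langle v\rangle0^i10^j\notin\Lambda\qquad(i,j\ge1,\ i+j=M+1).$$
Indeed, in a match of this word, $y$ or some $y_{v'}$ is active, and the last $1$ comes from $t$ or $t'$. No variable of $\beta\beta'$ is used, since the tail has no run of $M+1$ zeros. Erasing the variables that produce the tail then gives (b).

Now take the $1$- and $0$-variable of $[\langle v\rangle0^{M+1}]$. The last $M$ occurrences of the $0$-variable lie between $f_3$ and $f_4$. Otherwise, giving one of these two variables the value $1$ would produce an excluded word. So $f_3$ and $f_4$ can produce the parts of the tail before and after $0^{M+1}$.

Let $Z$ be a right word, and take the variables of $[0^{M+1}\langle v\rangle]$. If the tail has no ones, $f_3$ supplies the further zeros. Otherwise $\langle v\rangle$ ends in $111$, because $Z$ is a right word. Then $0^i10^j\langle v\rangle$ has $r+2$ ones and no zero after its $r$-th one. Only $y'$ can be active in a match of it, and the mirror image of the above argument applies.

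(d) A word beginning with $1^{r+3}$ has window $0$, so (b) applies. A word ending with $1^{r+3}$ is covered by the frame of $[01^{r+1}]$.

Otherwise $Z$ contains both $01^{r+3}$ and $1^{r+3}0$. The $0$-variable of $[01^{r+3}0]$ is free and produces one of the two inner zeros. If it produces the first, we use it with the $1$-variable and $f_4$ to cover every word containing $1^{r+3}0$. If it produces the second, we use $f_3$ instead of $f_4$ and cover every word containing $01^{r+3}$. ∎

**Lemma 6.4.** *Let $v$ be an admissible left vector with more than $P$ nonzero entries outside $X$. Suppose that $v_{r-1}$ and its entries on $X$ are at most $M$. Then there are a good frame and an assignment of words in $0^*$ to variables $\hat x_g$ that puts exactly $v_a$ zeros into each slot $a<r$ and none into slot $r$.*

**Proof:** Subtract plain pumps from the entries exceeding $2m$ until none remains. These pumps have bases outside $X$ and at most $r-2$, and all nonzero entries stay nonzero. So the weight is still above $P$.

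Now subtract fillers one at a time. If none can be subtracted, at most $5+7+9$ entries outside $X$ are nonzero. The weight is then at most $42m+RM<P-10$. Hence at some step the weight lies in $[P-10,P]$, and the remaining vector is a large vector $g$. Use the frame $\hat y_g$, the variable $\hat x_g$ and Lemma 6.2. ∎

## 7. Halting computations give definite tell-tales

In this section, we assume that the system halts.

**Lemma 7.1.** *There is a number $N$, depending only on the system, such that every $Z\in\Lambda^*$ longer than $N$ is covered.*

**Proof:** We may assume that no case of Lemma 6.3 applies. Then all runs of $Z$ have bounded length. So, for large $N$, it has as many nonempty runs of zeros as we need, and it is a left word. Let $n_0,n_1,\dots$ be the numbers of zeros before its successive ones. We have $n_a\le M$ for $a\ge r$.

The window is not heavy, since otherwise $\eta$ would give case (b). Two cases remain.

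(i) *The window has weight at most $P$.* We shorten stretches of zero entries in $n_0,n_1,\dots$ by multiples of $6$, always leaving at least $18$ entries.

Since $r-H=(P+4)(R+30)$, the window has $R+6$ consecutive zero entries starting at some index $s\ge H$. The first $s$ entries contain at most $P$ nonzero ones. They can therefore be shortened in steps of $6$ to at most $P+23(P+1)<H$ entries. Stop as soon as at most $H$ entries remain. The $R+6$ zero entries now cover $X$.

Next, go from left to right through the entries from index $H+R$ on. Shorten to at most $23$ entries each stretch that begins at an index at most $r-18$. Let $v$ consist of the first $r$ entries of the resulting sequence.

The vector $v$ vanishes on $X$. Every $24$ consecutive slots between $H+R$ and $r-18$ contain a nonzero entry, so $v$ has more than $P$ nonzero entries. In particular, some shortening took place, and hence $v_{r-1}\le M$. Apply Lemma 6.4 to $v$.

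Each shortened stretch still contains six empty slots $a,a+3,\dots,a+15$ with $a\equiv0\pmod3$. They lie outside $X$ and below $r$, so they form a filler. If $6j$ entries were deleted from the stretch, give the variable of this filler the value $1^j$. By Lemma 6.2, we have spelled a prefix of $Z$. The variables $f_3,f_4$ produce the rest.

(ii) *The window is $(\omega_0,\dots,\omega_{r-1})$.* The entries after $n_{H+R}=E$ agree with $V$ for at least $758$ letters. For large $N$, they either agree throughout an instance of a halting rule or differ from $V$ earlier. By Lemma 3.2, in both cases they begin with an instance of $p$ followed by an entry other than $\gamma$, for a rule $(p,\gamma)$ of one of the two kinds.

Let $s$ be the first slot of this rule, and write $H+R-s=6j$. We lay out a prefix of $Z$ in the slots as follows.

- Each of the slots $3,6,\dots,18$ holds $(01)^j0$. This is possible because $n_3=\dots=n_{R+22}=1$ and $6j\le R$. It brings the run $0^E$ into slot $s$.
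- Each variable slot of the rule holds the binary encoding of the value of its variable, without the final $1$.
- Every other slot below $r$ holds the next run of zeros, possibly empty.

Let $v$ record the runs in slots of the third kind, and let it be zero elsewhere. Then $v$ fits the rule, its entries are at most $M$, and its entries in slots $19,\dots,H-1$ are nonzero. So Lemma 6.4 applies. By Lemma 6.2, one filler and the rule vectors supply the contents of the other slots. Again $f_3,f_4$ produce the rest of $Z$. ∎

It remains to treat words not of the form $[Z]$. Call a word *easy* iff it can be written as
$$u_0\,0\,1^j\,2\,u_2\,2\,u_3\,0\,u_4\,2\,u_5$$
with $u_i\in\Sigma^*$, where $j\ne1$ or $u_0u_2u_5$ contains a $1$.

**Lemma 7.2.** *Every easy word belongs to $L(\hat\tau)$.*

**Proof:** The words $0112202$ and $01112202$ provide variables that occur exactly two and three times, all in gap $1$. Together with the $f_i$, they settle the case $j\ne1$.

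For $j=1$, consider the following words of $L(\pi)$:
$$\underline{210}\,012202,\qquad 012\,\underline{210}\,202,\qquad 012202\,\underline{012}.$$
Their $0$- and $2$-variables are free, so they do not occur in gap $1$. Hence, in each word, the factor $012$ that is not underlined comes from gap $1$ and its two constants. By (2), the underlined $1$ does not come from an inner gap.

This forces the three underlined letters to come from gap $0$, $2$ and $5$ respectively. So for each outer gap, $\hat\tau$ has a variable with just two occurrences: one in gap $1$, and one between two free variables of that outer gap. This settles the case $j=1$. ∎

**Lemma 7.3.** *Suppose $u$ has the subsequence $02202$, has at least two ones, and is not easy. Then*
$$u=2^a0^b\,012\,0^c\,2^d\,Z\,2^e\,0^f,\tag{3}$$
*where $Z$ is binary and contains both letters, $d,e\ge1$, and $c>0$ implies $d=1$.*

**Proof:** Take the first $2$ that has a $0$ somewhere before it. As $u$ is not easy, the prefix ending there is $2^a0^b012$. Cut the rest of $u$ at its letters $2$. Some piece between two of these letters contains a zero. Any such piece can serve as $u_30u_4$, so it contains all remaining ones. Hence it is unique, and it is $Z$.

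If $c>0$ and $d\ge2$, the factor $02$ at the end of $0^c$ would make $u$ easy. ∎

**Theorem 7.4.** *If the system halts, then $L(\pi)$ has a pair of definite finite tell-tales.*

**Proof:** Let $L$ consist of the easy words and of those words (3) for which

- $Z\in\Lambda$, or
- $Z\in\Lambda^*$ and $b+c+f>0$.

Let $\ell\ge N+10$ be large enough for Section 6. We show that $L(\tau)=L$ for every $\ell$-close $\tau$. Since this includes $\tau=\pi$, the theorem follows. Note that Lemma 7.1, applied to $\pi$ itself, shows that all words of $\Lambda^*-\Lambda$ have length at most $N$. Also $\Lambda\subseteq\Lambda^*$, by the form of the switches.

(i) *$L(\tau)\subseteq L$.* Let $u\in L(\tau)$ not be easy. In a match of $u$, gap $1$ produces a $1$. Otherwise this gap and its two constants would contain $02$, and $u$ would be easy. As gap $1$ has no free variable, $u$ has at least two ones. So it has the form (3).

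In every match, the first $1$ of $u$ comes from gap $1$. The second constant $0$ lies in $Z$, and the rest of $Z$ comes from the inner gaps. Delete all letters $0$ and $2$ from the values of the variables. We obtain $[1^i01^j]\in L(\tau)$ for a subsequence $1^i01^j$ of $Z$. By (2) and closeness, $Z\in\Lambda^*$.

If $b=c=f=0$, delete only the letters $2$. We obtain $[Z]\in L(\tau)$. Since the words of $\Lambda^*-\Lambda$ are short, closeness gives $Z\in\Lambda$.

(ii) *$L\subseteq L(\hat\tau)$.* Easy words are settled by Lemma 7.2. Every $Z\in\Lambda$ is covered, by the construction of $\hat\tau$ or by Lemma 7.1. The variables $f_0,f_2,f_5$ then produce every word (3) with this $Z$.

Let $Z\in\Lambda^*-\Lambda$. Its window $v$ is bounded, by Lemma 6.3(a) applied to $\pi$. The variables $o_v^0,o_v^2,o_v^5$ show that $L(\pi)$ contains the three words
$$20\,0122Z2,\qquad 012\,0\,2Z2,\qquad 0122Z2\,20.$$
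They have length at most $\ell$, so $\hat\tau$ has variables for them.

If $b>0$, use the first word. Its initial $2$ comes from a free variable, to which we give the value $2^a0^{b-1}$.

If $b=0$ and $c>0$, use the second word. Its gap $2$ produces just $0$, and we give $f_2$ the value $0^{c-1}$.

If $b=c=0$ and $f>0$, use the third word. One of its last two letters $2$ comes from a free variable. If this variable is in gap $5$, give it the value $2^{e-1}0^{f-1}$. Otherwise give it the value $2^{e-1}$, and give $f_5$ the value $0^{f-1}$.

In each case the other two outer gaps are empty so far, and their free variables produce the remaining letters of (3). ∎

**Proof of Theorem 2.2:** By Theorems 5.3 and 7.4, $L(\pi)$ has a pair iff the system halts. With Lemma 3.1, this proves (1).

Suppose $g$ is as in (2), and put $\ell=\max\{2,g(|\pi|)\}$. If the system halts, every $\ell$-close pattern generates $L(\pi)$. By Theorem 5.3, $q_{2t}\in\Delta_h$ for some $t\le\ell$. So halting would be decidable, a contradiction. ∎

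## 8. Discussion

We have shown that, over three letters, no algorithm can tell from an erasing pattern whether its language admits a definite answer. This contrasts with the two known situations. For nonerasing patterns, examples no longer than the pattern always suffice[10]. For erasing patterns over at least four letters, the languages with a pair have the simple form of Theorem 2.1.

The two halves of the proof play different roles. Theorem 5.3 adds to a pattern variables that no short example can detect. Sections 6 and 7 show that short examples nevertheless force every consistent pattern to contain the variables that check the computation, in the right relative positions. Thus every consistent pattern accepts all sufficiently long faulty computations, and a pair exists exactly when the correct computation ends.

The existence of a pair is a $\Sigma^0_2$ property, and our reduction shows that it is $\Sigma^0_1$-hard. We have not determined its exact degree.
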